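# ON THE FLATTEST QUADRATIC INTERPOLATION MODELS IN DERIVATIVE-FREE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free least-squares algorithms of Zhang, Conn and Scheinberg require bounded model Hessians. One way to obtain them is to use the flattest model, the quadratic interpolant whose Hessian has least spectral norm. We ask how large this norm must be, in the worst case over functions of $n$ variables with $L$-Lipschitz gradient, when the $N$ sample points are placed as well as possible. The bound $L$ can be guaranteed if and only if $N\le 2n+1$, and the bound $(1+o(1))L$ if and only if $N=o(n^2)$. If $N$ falls short of $(n+1)(n+2)/2$ by $D\ge n\log n$, the best bound has order $Ln/\sqrt D$. It is therefore independent of the dimension for any fixed fraction, less than one, of the full number of points. We also find the best order for points in the unit ball with a prescribed separation $\delta\le 1/4$. A factor $\sqrt{\log n}$ remains open when both $D<n\log n$ and $\delta<1/(4\sqrt n)$. On $\Lambda$-poised sets with bounded $\Lambda$, a dimension-free bound forces $N=O(n)$.

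**Key words.** Derivative-Free Optimization, Least-squares, Quadratic Interpolation, Model Hessian, Spectral Norm, Poisedness

**AMS subject classifications.** 65D05, 90C56, 41A05, 46B09

## 1. Introduction.

In this paper, we study the interpolation problem

$$\min_{q\in\mathcal P_n^2}\ \|\nabla^2 q\|\qquad \text{s.t.}\quad q(y)=f(y)\ \text{ for all } y\in Y, \tag{1.1}$$

where $Y\subset\mathbb R^n$ has $N$ points, $\nabla f$ is Lipschitz continuous with constant $L$, and the matrix norm is the spectral norm. We call a solution a *flattest model* of $f$.

The problem comes from the DFLS algorithm of Zhang, Conn and Scheinberg [20], which minimizes a sum of squares by interpolating every residual on one common sample set. Its analysis assumes that the Hessians of the residual models are bounded by a constant $\kappa_H$ [20, Assumption 2.3], and (1.1) is proposed as a way of meeting that assumption [20, Lemma 2.4]. The theory allows any $N$ from $n+1$ to $(n+1)(n+2)/2$, while the implementation follows Powell [12] in taking $N=2n+1$. This suggests a question. For a given $N$, how small can $\kappa_H/L$ be made? In particular, when is the flattest model always as flat as the function?

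Earlier work on this constant is of three kinds. The first gives upper bounds for least Frobenius norm models on well-poised sets. The bounds in [6, Theorem 5.7] and [15, Theorem 3.10] have order $nN\Lambda L$, and [5, 14] contain more recent estimates for these models. The second imposes the bound. For example, the complexity analysis of Chaudhry, Scheinberg and Sun [4] works with a Hessian bound independent of the dimension, ideally of order $L$. The third considers special sets or functions. The standard set of $2n+1$ points is optimal for poisedness [13], and $\ell_1$ minimization on random sets recovers sparse Hessians [2]. Cao, Wen and Yuan [3] give conditions under which the worst error of linear interpolation is attained by a quadratic. By duality, this is our second question for $N=n+2$. We know of no earlier determination of the best $\kappa_H/L$ for (1.1) as a function of $N$.

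We show that $2n+1$ is exactly the largest $N$ for which $\kappa_H=L$ is possible. Beyond this threshold the best constant grows very slowly. Write

$$k=N-n-1,\qquad D=\tfrac12(n+1)(n+2)-N .$$

For sets in the unit ball with separation $\delta\in[0,1/4]$, the best $\kappa_H/L$ is at most a constant multiple of

$$R(n,N,\delta)=\frac{n+\delta\sqrt{nk}}{\sqrt{n+D}}. \tag{1.2}$$

This is sharp up to an absolute constant if $D\ge n\log n$ or $\delta\ge 1/(4\sqrt n)$, and up to a factor $O(\sqrt{\log n})$ otherwise. For instance, one fixed set containing 99 percent of the full number of points gives $\kappa_H=O(L)$ for all functions, in any dimension. With the full number, every set requires $\kappa_H\ge cL\sqrt{n/\log n}$.

Our lower bounds use the extension theorem of Wells [19] and Le Gruyer [11]. Our upper bounds adapt the random-section idea of Kashin [9] and Garnaev and Gluskin [7], in the form based on symmetrization and contraction [17]. Related estimates for column-wise measurements of matrices appear in [16]. The additional difficulty here is that the random subspace must be generated by point evaluations.

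Section 2 contains the definitions and preliminary lemmas. Section 3 determines when $\kappa_H/L$ can be equal or close to one. The upper and lower bounds behind (1.2) are proved in Sections 4 and 5, and Section 6 concludes.

**Notation.** Throughout, $n\ge2$ and $n+2\le N\le (n+1)(n+2)/2$, so that $k\ge1$ and $k+D=n(n+1)/2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The space of symmetric $n\times n$ matrices is $\mathbb S^n$, that of polynomials of degree at most two is $\mathcal P_n^2$, and $e_1,\dots,e_n$ are the coordinate vectors. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. The Flattest Model.

**Definition 2.1.** *A set $Y\subset\mathbb R^n$ of $N$ points is a sample set if it affinely spans $\mathbb R^n$ and every function on $Y$ has an interpolant in $\mathcal P_n^2$. It is $\delta$-separated if its points are at mutual distances at least $\delta$. We let $\kappa(Y)$ be the supremum of the optimal value of (1.1) over all $f:\mathbb R^n\to\mathbb R$ with 1-Lipschitz gradient. We let $\kappa^*(n,N,\delta)$ be the infimum of $\kappa(Y)$ over $\delta$-separated sample sets of $N$ points in the unit ball, and put $\kappa^*(n,N)=\kappa^*(n,N,0)$.*

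The number $\kappa(Y)$ is invariant under translations and dilations, and it does not increase when points are deleted. By mollification, it is unchanged if $f$ is required to be twice continuously differentiable, as in [20].

For weights $\mu:Y\to\mathbb R$, write $\mu(f)=\sum_y\mu(y)f(y)$. Let $\mathcal M$ be the $k$-dimensional space of weights that annihilate all affine functions, and put

$$B(\mu)=\sum_{y\in Y}\mu(y)\,yy^{\mathsf T},\qquad V=B(\mathcal M)\subset\mathbb S^n .$$

We write $P_V$ for the orthogonal projection onto $V$.

**Lemma 2.2.** *Let $Y$ be a sample set. Then $\dim V=k$. A matrix $H\in\mathbb S^n$ is the Hessian of an interpolant of $f$ if and only if $\langle H,B(\mu)\rangle=2\mu(f)$ for all $\mu\in\mathcal M$. The optimal value of (1.1) is*

$$\max_{0\ne\mu\in\mathcal M}\ \frac{2\mu(f)}{\|B(\mu)\|_*}. \tag{2.1}$$

*Proof.* If $q\in\mathcal P_n^2$ has Hessian $H$ and $\mu\in\mathcal M$, then $2\mu(q)=\langle H,B(\mu)\rangle$. Thus $B(\mu)=0$ implies that $\mu$ annihilates every quadratic, and hence that $\mu=0$. This gives $\dim V=k$.

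The function $f-\frac12x^{\mathsf T}Hx$ agrees on $Y$ with an affine function exactly when $\mathcal M$ annihilates it. This gives the second claim. The Hessians of interpolants are therefore the extensions to $\mathbb S^n$ of the functional $B(\mu)\mapsto2\mu(f)$ on $V$. Since the spectral and nuclear norms are dual, (2.1) follows from the Hahn–Banach theorem. □

The theorem of Wells and Le Gruyer [19, 11] states the following. Given $M>0$, values $f_y$ and gradients $g_y$, $y\in Y$, are those of a function on $\mathbb R^n$ with $M$-Lipschitz gradient if and only if, for all $y,y'\in Y$,

$$f_{y'}\le f_y+\tfrac12(g_y+g_{y'})^{\mathsf T}(y'-y)+\tfrac M4\|y'-y\|^2-\tfrac1{4M}\|g_{y'}-g_y\|^2. \tag{2.2}$$

Let $\rho_y$ be the distance from $y$ to the rest of $Y$. Let $\mathcal E$ be the set of directions $(y-y')/\|y-y'\|$ between distinct points of $Y$, and define $\|G\|_Y=\max_{e\in\mathcal E}\|Ge\|$.

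**Lemma 2.3.** *Let $Y$ be a sample set. For every choice of signs, the values $\pm\rho_y^2/8$ are those of a function with 1-Lipschitz gradient. Moreover, $\kappa(Y)\ge1$ and*

$$\tfrac14\sum_y\rho_y^2|\mu(y)|\le\kappa(Y)\|B(\mu)\|_*\qquad\text{for all }\mu\in\mathcal M, \tag{2.3}$$

$$\langle G,B\rangle\le\kappa(Y)\,\|G\|_Y\|B\|_*\qquad\text{for all }G\in\mathbb S^n,\ B\in V. \tag{2.4}$$

*Proof.* The values $\pm\rho_y^2/8$, with $g_y=0$, satisfy (2.2) for $M=1$. Taking the signs of $\mu$ and using (2.1) gives (2.3).

For $G\neq0$, take $f_y=\frac12y^{\mathsf T}Gy$ and $g_y=Gy$. Then $f_{y'}-f_y=\frac12(g_y+g_{y'})^{\mathsf T}(y'-y)$, so (2.2) holds with $M=\|G\|_Y$. Now (2.1) gives (2.4).

Finally, take $0\ne B\in V$ and $G=\operatorname{sign}(B)$, the matrix obtained by replacing each eigenvalue of $B$ by its sign. Then $\langle G,B\rangle=\|B\|_*$ and $\|G\|_Y\le1$, so $\kappa(Y)\ge1$. □

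We shall use the following standard facts [10, 18]. Here the $\sigma_l$ are independent uniform signs, independent of everything else.

- **(F1)** If $M\in\mathbb S^n$ has independent centered entries on and above the diagonal, with subgaussian norms bounded by an absolute constant, then $\mathbb E\|M\|\le C\sqrt n$. The norm of a standard Gaussian $n\times r$ matrix has mean at most $\sqrt n+\sqrt r$ and second moment at most $C(n+r)$.
- **(F2)** (Khintchine.) $\mathbb E|\sum_l\sigma_la_l|\ge c\,(\sum_la_l^2)^{1/2}$.
- **(F3)** (Symmetrization and contraction.) For independent bounded random linear functionals $\psi_l$ and a compact set $\mathcal T$,
$$\mathbb E\max_{B\in\mathcal T}\sum_l\big(\mathbb E|\psi_l(B)|-|\psi_l(B)|\big)\le2\,\mathbb E\max_{B\in\mathcal T}\sum_l\sigma_l\psi_l(B).$$

We also need a block form of the usual Gaussian comparisons.

**Lemma 2.4.** *Let $\mathcal T$ be a nonempty compact set of tuples of vectors $b=(b_1,\dots,b_p)$. Let the matrices $\Gamma_a$, with $d$ rows, and the vectors $\xi_a\in\mathbb R^d$ and $\eta_a$ be independent and standard Gaussian. Put*

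$$X(b)=\sum_a\|\Gamma_ab_a\|,\qquad X'(b)=\sum_a\big(\eta_a^{\mathsf T}b_a+\|\xi_a\|\,\|b_a\|\big).$$

*Then $\mathbb E\min_{\mathcal T}X\ge\mathbb E\min_{\mathcal T}X'$, and $\mathbb E\max_{\mathcal T}(X-w)\le\mathbb E\max_{\mathcal T}(X'-w)$ for every continuous nonrandom function $w$.*

*Proof.* The quantities $X$ and $X'$ are the maxima, over unit vectors $\nu_a$, of the Gaussian processes

$$\sum_a\nu_a^{\mathsf T}\Gamma_ab_a\qquad\text{and}\qquad\sum_a\big(\eta_a^{\mathsf T}b_a+\|b_a\|\,\xi_a^{\mathsf T}\nu_a\big).$$

Between $(b,\nu)$ and $(b',\nu')$, the increment variance of the second process minus that of the first is

$$\sum_a\Big[\|b_a-b_a'\|^2-2\,\nu_a^{\mathsf T}\nu_a'\big(\|b_a\|\|b_a'\|-b_a^{\mathsf T}b_a'\big)\Big]\ \ge\ \sum_a\big(\|b_a\|-\|b_a'\|\big)^2\ge0,$$

and it is zero when $b=b'$.

The Sudakov–Fernique inequality [1, Theorem 2.2.3] states that, of two Gaussian processes with equal means, the one with larger increments has the larger expected maximum. This gives the second claim. Gordon's inequality [8, Theorem 1.4] states that if the processes are centered and the increments also agree for fixed $b$, then the process with larger increments has the smaller value of $\mathbb E\min_b\max_\nu$. This gives the first claim. □

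## 3. The Threshold $2n+1$.

We begin with a dimension count.

**Lemma 3.1.** *Let $Y$ be a sample set, and let $U\subset\mathbb R^n$ be a subspace with $n\dim U<k$. If the projection of every $e\in\mathcal E$ onto $U$ has norm at least $\epsilon\in(0,1)$, then $\kappa(Y)\ge(1-\epsilon^2)^{-1/2}$.*

*Proof.* Requiring $B$ to vanish on $U$ imposes fewer than $k$ linear conditions, so some nonzero $B\in V$ does so. Then $G=\operatorname{sign}(B)$ also vanishes on $U$, and $\|G\|=1$. Hence $\|G\|_Y\le\sqrt{1-\epsilon^2}$. Since $\langle G,B\rangle=\|B\|_*$, the claim follows from (2.4). □

**Theorem 3.2.** *If $N\le2n+1$, some sample set of $N$ points has $\kappa(Y)=1$. If $N\ge2n+2$, then $\kappa^*(n,N)>1$.*

*Proof.* For $N\le2n+1$, take $0$, $e_1,\dots,e_n$ and $-e_1,\dots,-e_k$. Interpolating along each axis gives a quadratic with diagonal Hessian. Each nonzero diagonal entry is twice a second divided difference of $f$, so its modulus is at most $L$.

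For $N\ge2n+2$ we have $k>n$. Choose $\epsilon>0$, depending only on $n$ and $N$, such that the band $\{u:|u^{\mathsf T}e_1|<\epsilon\}$ has normalized measure less than $N^{-2}$ on the unit sphere. Since $|\mathcal E|\le N^2$, for any $Y$ there is a unit vector $u$ with $|u^{\mathsf T}e|\ge\epsilon$ for all $e\in\mathcal E$. Apply Lemma 3.1 with $U=\operatorname{span}\{u\}$. □

The next lemma shows that little need be lost in crossing the threshold.

**Lemma 3.3.** *Let $t=\lceil\sqrt k\,\rceil$, and suppose that $n-2t-1>2\log t$. Then*

$$\kappa^*(n,N)\le\frac{\sqrt n+\sqrt t}{\sqrt{n-2t-1}-\sqrt{2\log t}}. \tag{3.1}$$

*Proof.* Let $K$ exceed the right-hand side of (3.1). We first find $t$-dimensional subspaces $E_1,\dots,E_t$ of $\mathbb R^{n-t}$ such that

$$\sum_a\|b_a\|\le K\|A\|_*\qquad\text{whenever }A=[b_1,\dots,b_t],\quad b_a\in E_a. \tag{3.2}$$

Take $E_a=\ker\Gamma_a$, where the $\Gamma_a$ are independent standard Gaussian $(n-2t)\times(n-t)$ matrices. These kernels have dimension $t$ almost surely. Let

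$$\mathcal T=\Big\{A:\ \sum_a\|b_a\|=1,\ \|A\|_*\le1/K\Big\}.$$

If $\mathcal T$ is empty, (3.2) holds. Otherwise, Lemma 2.4, (F1) and Gaussian concentration of the norms $\|\xi_a\|$ give

$$\begin{aligned}\mathbb E\min_{\mathcal T}\sum_a\|\Gamma_ab_a\|&\ge\mathbb E\min_a\|\xi_a\|-K^{-1}\,\mathbb E\|[\eta_1,\dots,\eta_t]\|\\&\ge\sqrt{n-2t-1}-\sqrt{2\log t}-K^{-1}(\sqrt n+\sqrt t)>0.\end{aligned}$$

So, with positive probability, no matrix in $\mathcal T$ has $b_a\in E_a$ for all $a$. This proves (3.2).

Identify $\mathbb R^{n-t}$ with the span of $e_{t+1},\dots,e_n$, and let $u_{a1},\dots,u_{at}$ be an orthonormal basis of $E_a$. For $h>0$, let $Y$ consist of the simplex

$$0,\ e_1,\dots,e_t,\ he_{t+1},\dots,he_n$$

and the $t^2$ points $y_{aj}=e_a+hu_{aj}$. The quadratic $x_a\,u_{aj}^{\mathsf T}x$ is nonzero at $y_{aj}$ and zero at all the other points, so $Y$ is a sample set.

Let $\mu\in\mathcal M$. The lower left $(n-t)\times t$ block $A$ of $B(\mu)$ has columns $b_a=h\sum_j\mu(y_{aj})u_{aj}\in E_a$, and $\|B(\mu)\|_*\ge2\|A\|_*$.

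Let $f$ have a 1-Lipschitz gradient. After subtracting an affine function, we may assume that $f$ vanishes at the vertices of the simplex. Then $|\partial_if(0)|\le h/2$ for $i>t$, so the last $n-t$ components of $\nabla f(e_a)$ form a vector of norm at most $1+h\sqrt n/2$. Also $|f(y_{aj})-hu_{aj}^{\mathsf T}\nabla f(e_a)|\le h^2/2$. Hence

$$2\mu(f)\le2(1+h\sqrt n)\sum_a\|b_a\|\le(1+h\sqrt n)K\|B(\mu)\|_*.$$

By (2.1), $\kappa(Y)\le(1+h\sqrt n)K$. Delete $t^2-k$ of the points $y_{aj}$, rescale into the unit ball, and let $h\to0$. □

**Theorem 3.4.** *Let $N=N(n)$ and $n\to\infty$. Then $\kappa^*(n,N)\to1$ if and only if $N/n^2\to0$.*

*Proof.* If $N=o(n^2)$, then $t=o(n)$ in Lemma 3.3, and the bound (3.1) tends to one.

Conversely, suppose that $k\ge\theta n^2$ along a subsequence, with $\theta>0$. Put $r=\lceil\theta n\rceil-1$, so that $nr<k$. The projection of a fixed unit vector onto a uniformly random $r$-dimensional subspace has squared norm below $r/(4n)$ with probability at most $2e^{-cr}$ [18, Lemma 5.3.2]. For large $n$ we have $2N^2e^{-cr}<1$. Lemma 3.1 then applies to every $Y$ with $\epsilon^2=r/(4n)$, which tends to $\theta/4$. □

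## 4. Upper Bounds.

We now construct sets that can have nearly the full number of points. We start with a finite-difference stencil in $p=n-d$ variables and tilt its points randomly into the remaining $d$ variables. The flattest model can then use the free Hessian entries to cancel large eigenvalues.

Let $0<h\le1/4$, and let $d$ be either zero or a power of two with $4\le d\le n/2$.

If $d\ge4$, identify $\{p+1,\dots,n\}$ with a vector space over the field of two elements. The supports of its $d-1$ nonzero linear forms have the property that $|S\setminus S'|=d/4$ for any two distinct supports $S,S'$. Assign one of them, $S_a$, to each $a\le p$, using each at most $\lceil p/(d-1)\rceil\le3n/d$ times. For signs $\varepsilon_{aij}$ to be chosen, define

$$z_{aj}=d^{-1/2}\sum_{i\in S_a\setminus S_j}\varepsilon_{aij}\,e_i,\qquad1\le j<a\le p.$$

If $d=0$, put $S_a=\emptyset$ and $z_{aj}=0$. In either case $\|z_{aj}\|\le1$. Let $Y(n,d,h)$ consist of the points

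$$0,\qquad-he_i\ \ (i\le n),\qquad\tfrac12e_a\ \ (a\le p),\qquad y_{aj}=\tfrac12e_a+h(e_j+z_{aj})\ \ (j<a\le p). \tag{4.1}$$

For $B\in\mathbb S^n$ and $a\le p$, write $b_a=(B_{aj})_{j<a}$ and $Z_ab_a=\sum_{j<a}B_{aj}z_{aj}$. Define

$$\psi_{ai}(B)=(Z_ab_a)_i-B_{ai},\qquad i\in S_a.$$

The following lemma is the main estimate of the paper.

**Lemma 4.1.** *The signs can be chosen so that every $B\in\mathbb S^n$ for which all the $\psi_{ai}(B)$ vanish satisfies*

$$\sum_{a\le p}\big(\|b_a\|+\|Z_ab_a\|\big)\le C\sqrt{\frac n{d+1}}\ \|B\|_*. \tag{4.2}$$

*Proof.* For $d=0$, this follows from $\sum_a\|b_a\|\le\sqrt n\|B\|_F$. Let $d\ge4$, and choose the signs independently and uniformly. With both maxima taken over all $B\in\mathbb S^n$ with $\|B\|_*\le1$, define the nonnegative random variables

$$T_1=\max_B\sum_{a}\sum_{i\in S_a}\big(\mathbb E|\psi_{ai}(B)|-|\psi_{ai}(B)|\big),\qquad T_2=\max_B\sum_a\big(\|Z_ab_a\|-\sqrt{\pi/2}\,\|b_a\|\big).$$

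We first bound $T_1$. The functionals $\psi_{ai}$ depend on disjoint families of signs, so they are independent. For further independent signs $\sigma_{ai}$ we have $\sum_{a,i}\sigma_{ai}\psi_{ai}(B)=\frac12\langle M,B\rangle$, where $M$ is the symmetric matrix with

$$M_{aj}=d^{-1/2}\sum_{i\in S_a\setminus S_j}\sigma_{ai}\varepsilon_{aij}\quad(j<a\le p),\qquad M_{ai}=-\sigma_{ai}\quad(i\in S_a),$$

and with zeros elsewhere. The variables $\sigma_{ai}$ and $\sigma_{ai}\varepsilon_{aij}$ are jointly independent uniform signs. Thus (F1) applies to $M$, and (F3) gives $\mathbb ET_1\le\mathbb E\|M\|\le C\sqrt n$.

To bound $T_2$, regard $Z_a$ as a $d\times(a-1)$ matrix. Realize its signs as those of the corresponding entries of a standard Gaussian matrix $\Gamma_a$. Then $Z_a=\sqrt{\pi/(2d)}\,\mathbb E[\Gamma_a\mid\varepsilon]$. By Jensen's inequality and Lemma 2.4,

$$\begin{aligned}\sqrt{2d/\pi}\ \mathbb ET_2&\le\mathbb E\max_B\sum_a\big(\|\Gamma_ab_a\|-\sqrt d\,\|b_a\|\big)\\&\le\mathbb E\max_B\sum_a\eta_a^{\mathsf T}b_a+\mathbb E\max_B\sum_a\big(\|\xi_a\|-\sqrt d\big)\|b_a\|.\end{aligned}$$

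The first term is at most $C\sqrt n$ by (F1). The second is at most $\sqrt{2n}$ by the Cauchy–Schwarz inequality, because $\sum_a\|b_a\|^2\le1$ and

$$\mathbb E(\|\xi_a\|-\sqrt d)^2\le\mathbb E(\|\xi_a\|^2-d)^2/d=2.$$

We can therefore fix the signs so that

$$T_1/\sqrt d+T_2\le C\sqrt{n/d}. \tag{4.3}$$

Now split $b_a=b_a'+b_a''$, where $b_a'$ retains the entries $j$ with $S_j\ne S_a$. For $i\in S_a$, let

$$\beta_{ai}=\Big(\sum_{j<a,\ i\notin S_j}B_{aj}^2\Big)^{1/2}.$$

For fixed $B$ and random signs, $(Z_ab_a)_i$ is a symmetric random variable. Hence, by (F2),

$$\mathbb E|\psi_{ai}(B)|\ge\mathbb E|(Z_ab_a)_i|\ge c\,\beta_{ai}/\sqrt d.$$

We have $\beta_{ai}\le\|b_a'\|$ and $\sum_{i\in S_a}\beta_{ai}^2=\frac d4\|b_a'\|^2$, so $\sum_{i\in S_a}\beta_{ai}\ge\frac d4\|b_a'\|$. If all the $\psi_{ai}(B)$ vanish for our fixed signs, the definition of $T_1$ yields

$$c\sqrt d\sum_a\|b_a'\|\le T_1\|B\|_*. \tag{4.4}$$

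Let $I$ range over the classes of indices with a common set $S_a$. The nuclear norms of disjoint diagonal blocks sum to at most $\|B\|_*$, so

$$\sum_a\|b_a''\|\le\sum_I\sqrt{|I|}\,\|B_{II}\|_F\le\sqrt{3n/d}\,\|B\|_*. \tag{4.5}$$

Finally, $\sum_a\|Z_ab_a\|\le\sqrt{\pi/2}\sum_a\|b_a\|+T_2\|B\|_*$. Together with (4.3)–(4.5), this proves (4.2). □

**Lemma 4.2.** *With the signs of Lemma 4.1, $Y(n,d,h)$ is an $h$-separated sample set of $n+1+p(p+1)/2$ points in the unit ball, and*

$$\kappa(Y(n,d,h))\le C\sqrt{\frac n{d+1}}\,\big(1+h\sqrt n\big).$$

*Proof.* The points (4.1) have squared norm at most $1/4+2h^2<1$, and any two of them differ by at least $h$ in some coordinate. Data on the points that lie on the axes can be interpolated by an affine function plus a combination of $x_1^2,\dots,x_p^2$. For $j<a\le p$, the monomial $x_ax_j$ equals $h/2$ at $y_{aj}$ and vanishes at all the other points. Hence the points form a sample set.

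Let $\mu\in\mathcal M$ and $B=B(\mu)$. The last observation gives

$$B_{aj}=\tfrac h2\,\mu(y_{aj}),\qquad j<a\le p.$$

Let $i\in S_a$. The monomial $x_ax_i$ equals $\frac h2(z_{aj})_i$ at $y_{aj}$. It vanishes at $y_{la}$ for $l>a$, because $z_{la}$ is supported outside $S_a$, and it clearly vanishes at the remaining points. Thus $B_{ai}=(Z_ab_a)_i$, and (4.2) applies to $B$.

Let $f$ have a 1-Lipschitz gradient, and let $q_0$ be the interpolant of $f$ on the axis points described above. As in Theorem 3.2, $\|\nabla^2q_0\|\le1$, so $2\mu(q_0)\le\|B\|_*$.

The function $\phi=f-q_0$ has a 2-Lipschitz gradient and vanishes at the axis points. It follows that $|\partial_i\phi(0)|\le h$ for all $i$. Therefore $g_a=\nabla\phi(e_a/2)$ satisfies

$$\|g_a\|\le1+h\sqrt n,\qquad|\phi(y_{aj})-hg_a^{\mathsf T}(e_j+z_{aj})|\le2h^2.$$

Using $\sum_{j<a}|B_{aj}|\le\sqrt n\|b_a\|$, we obtain

$$\mu(\phi)=\frac2h\sum_{j<a\le p}B_{aj}\phi(y_{aj})\le2(1+3h\sqrt n)\sum_a\big(\|b_a\|+\|Z_ab_a\|\big).$$

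The result follows from (4.2) and (2.1). □

**Theorem 4.3.** *For $0<h\le1/4$, there is an $h$-separated sample set $Y$ of $N$ points in the unit ball that contains $0,-he_1,\dots,-he_n$ and satisfies $\kappa(Y)\le CR(n,N,h)$. Consequently,*

$$\kappa^*(n,N,\delta)\le C\,R(n,N,\delta)\qquad\text{for }0\le\delta\le1/4.$$

*Proof.* It suffices to find such a set with at least $N$ points, since points outside the stated simplex may then be deleted. Note that

$$R(n,N,h)=\frac n{\sqrt{n+D}}\Big(1+h\sqrt{k/n}\Big).$$

Case I, $k\ge n^2/64$. Let $d$ be the largest of the numbers $0,4,8,16,\dots$ that does not exceed $D/n$. Then $d\le n/2$ and $5(d+1)\ge1+D/n$. The set $Y(n,d,h)$ falls short of $(n+1)(n+2)/2$ points by $\sum_{i=p+1}^ni\le dn\le D$, so it is large enough. Lemma 4.2 gives the required bound, because $\sqrt n\le8\sqrt{k/n}$.

Case II, $k<n^2/64$. Then $n>8$. Let $s$ be the least power of two that is at least $\max\{8,16k/n\}$, so that $s\le\max\{8,32k/n\}\le n$. Choose $\lfloor n/s\rfloor\ge n/(2s)$ disjoint groups of $s$ coordinates. Place a copy of $Y(s,s/2,h)$ in each of the corresponding coordinate subspaces, and use $-he_i$ for each remaining coordinate.

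The union is $h$-separated. Besides the simplex, it has at least $(n/2s)(s^2/8)\ge k$ points. After subtracting $f(0)$, we may add the interpolants on the separate subspaces to obtain an interpolant on the union, whose Hessian is block diagonal. Lemma 4.2 thus gives

$$\kappa(Y)\le C(1+h\sqrt s)\le C\big(1+h\sqrt{k/n}\big).$$

This suffices, since $n+D\le2n^2$.

The assertion for $\delta=0$ follows by letting $h\to0$. □

The last two proofs use the Lipschitz continuity of $\nabla f$ only on the unit ball. They therefore give dimension-free values for all three model constants $\kappa_H$, $\kappa_{eg}$ and $\kappa_{ef}$ of [20].

**Corollary 4.4.** *Let $0<\theta<1$ and $N\le(1-\theta)(n+1)(n+2)/2$. Every ball of radius $\Delta$ contains a sample set of $N$ points with the following property. If $\nabla f$ is $L$-Lipschitz on the ball and $q$ is a flattest model of $f$, then throughout the ball*

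$$\|\nabla^2q\|\le\frac{CL}{\sqrt\theta},\qquad\|\nabla f-\nabla q\|\le\frac{CL\Delta}{\sqrt\theta},\qquad|f-q|\le\frac{CL\Delta^2}{\sqrt\theta}.$$

*Proof.* Rescale to the unit ball, and apply Theorem 4.3 with $h=1/(4\sqrt n)$. Since $D\ge\theta n^2/2$, the first bound follows. The error $f-q$ then has an $L'$-Lipschitz gradient with $L'\le CL/\sqrt\theta$, and it vanishes at $0$ and at each $-he_i$. Its gradient at $0$ therefore has norm at most $\sqrt n\,hL'/2=L'/8$. This gives the other two bounds. □

The set does not depend on $f$. It can thus serve all the residuals of a least-squares problem at once, however many there are.

## 5. Lower Bounds.

Both lower bounds use the same random matrix. Let $\Xi$ and $\Upsilon$ be independent standard Gaussian $n\times r$ matrices, and put

$$G=\frac1{2\sqrt r}\big(\Xi\Upsilon^{\mathsf T}+\Upsilon\Xi^{\mathsf T}\big).$$

For $A\in\mathbb S^n$ we have $\mathbb E\langle A,G\rangle^2=\|A\|_F^2$. Hence $\mathbb E\|P_VG\|_F^2=k$ and $\mathbb E\|G-P_VG\|_F^2=D$. Splitting $G$ into its $r$ column terms gives $(\mathbb E\|G\|_*^2)^{1/2}\le n\sqrt r$. Since $\|A\|_*\le\sqrt n\|A\|_F$, it follows that

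$$\big(\mathbb E\|P_VG\|_*^2\big)^{1/2}\le\min\big\{\sqrt{nk},\ n\sqrt r+\sqrt{nD}\big\}. \tag{5.1}$$

**Lemma 5.1.** *Every sample set satisfies $\kappa(Y)\ge cn/\sqrt{n\log n+D}$.*

*Proof.* If $k<D$, then $D\ge n^2/4$, and the claim follows from $\kappa(Y)\ge1$. We may therefore assume that $k\ge n^2/4$.

Take $r=\lceil\log n\rceil$. For a unit vector $e$ we have $\mathbb E\exp(\|\Upsilon^{\mathsf T}e\|^2/4)=2^{r/2}$. By Jensen's inequality,

$$\mathbb E\max_{e\in\mathcal E}\|\Upsilon^{\mathsf T}e\|^2\le4\log\big(N^22^{r/2}\big)\le Cr,$$

and the same holds for $\Xi$. Moreover,

$$\|Ge\|\le\frac{\|\Xi\|\,\|\Upsilon^{\mathsf T}e\|+\|\Upsilon\|\,\|\Xi^{\mathsf T}e\|}{2\sqrt r}.$$

Independence and (F1) now give $\mathbb E\|G\|_Y^2\le Cn$. Apply (2.4) with $B=P_VG$ and take expectations. By the Cauchy–Schwarz inequality and (5.1),

$$n^2/4\le k\le C\kappa(Y)\sqrt n\,\big(n\sqrt r+\sqrt{nD}\big).\qquad\square$$

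The second bound requires most Lagrange polynomials to be strongly curved. The next lemma shows that this always happens.

**Lemma 5.2.** *Let $Y$ be a $\delta$-separated sample set in the unit ball, with $k\ge12n$. For each $y\in Y$, let $\ell_y$ be any quadratic that equals one at $y$ and zero on the rest of $Y$, and put $H_y=\nabla^2\ell_y$. Then, for independent standard Gaussian vectors $\xi,\eta\in\mathbb R^n$,*

$$\frac18\,\mathbb E\sum_y\rho_y^2\,|\xi^{\mathsf T}H_y\eta|\ge\frac{\delta k}{16\pi}. \tag{5.2}$$

*Proof.* We first show that $W=\{y:\rho_y\|H_y\|_F<1/2\}$ has at most $6n$ elements.

Choose a nearest neighbor $y^*$ of each $y$. In the graph with edges $\{y,y^*\}$, no subgraph has more edges than vertices, so the graph can be colored with three colors. Let $W'$ be the part of $W$ of one color, and let $t=|W'|$. Put $u_y=(y-y^*)/\rho_y$ and $v_y=(y+y^*)/2$.

For $y\in W'$ we have $y^*\notin W'$. Hence the $(y,y')$ entry of the $t\times t$ identity matrix equals

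$$\frac{\rho_{y'}}{\rho_y}\big(\ell_{y'}(y)-\ell_{y'}(y^*)\big)=\rho_{y'}\,u_y^{\mathsf T}\nabla\ell_{y'}(0)+\big\langle u_yv_y^{\mathsf T},\ \rho_{y'}H_{y'}\big\rangle.$$

Write this identity as $I=A_0+A_1$. The matrix $A_0$ has rank at most $n$. Thus $A_1$ is the identity on a subspace of dimension at least $t-n$, and $\|A_1\|_*\ge t-n$.

On the other hand, $\|u_yv_y^{\mathsf T}\|_F\le1$ and $\rho_{y'}\|H_{y'}\|_F<1/2$. So $A_1$ is a product of two matrices with Frobenius norms at most $\sqrt t$ and $\sqrt t/2$, which gives $\|A_1\|_*\le t/2$. Therefore $t\le2n$ and $|W|\le6n$.

It follows that

$$\sum_y\rho_y^2\|H_y\|_F\ge\frac\delta2(N-6n)\ge\frac{\delta k}4.$$

Finally, $\mathbb E|\xi^{\mathsf T}H\eta|=\sqrt{2/\pi}\,\mathbb E\|H\eta\|\ge\frac2\pi\|H\|_F$ for $H\in\mathbb S^n$, by diagonalization and Jensen's inequality. This proves (5.2). □

**Lemma 5.3.** *Every $\delta$-separated sample set in the unit ball satisfies $\kappa(Y)\ge c\,\delta\sqrt{nk/(n+D)}$.*

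*Proof.* If $k<12n$, then $n+D\ge n^2/24$, and the claim follows from $\delta\le2$ and $\kappa(Y)\ge1$.

Let $k\ge12n$. By Lemma 2.2, we may choose the polynomials $\ell_y$ with $H_y\in V$. Take $r=1$, so that $G=\frac12(\xi\eta^{\mathsf T}+\eta\xi^{\mathsf T})$, and define $\mu\in\mathcal M$ by $B(\mu)=P_VG$. Then

$$\mu(y)=\mu(\ell_y)=\tfrac12\langle H_y,P_VG\rangle=\tfrac12\,\xi^{\mathsf T}H_y\eta.$$

By (2.3), (5.1) and (5.2),

$$\frac{\delta k}{16\pi}\le\kappa(Y)\,\mathbb E\|P_VG\|_*\le\kappa(Y)\sqrt{2n\min\{k,n+D\}}.$$

Since $\max\{k,n+D\}\ge n^2/4$, the minimum is at most $4k(n+D)/n^2$. The claim follows. □

We can now state the main theorem.

**Theorem 5.4.** *Let $0\le\delta\le1/4$. If $D\ge n\log n$ or $\delta\ge1/(4\sqrt n)$, then*

$$c\,\frac{n+\delta\sqrt{nk}}{\sqrt{n+D}}\ \le\ \kappa^*(n,N,\delta)\ \le\ C\,\frac{n+\delta\sqrt{nk}}{\sqrt{n+D}}.$$

*In the remaining case, the upper bound still holds, and the lower bound holds after division by $\sqrt{\log n}$.*

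*Proof.* The upper bound is Theorem 4.3, and Lemma 5.3 accounts for the term containing $\delta$ in the lower bound. It remains to consider the term $n/\sqrt{n+D}$.

Lemma 5.1 gives this term up to a constant when $D\ge n\log n$, and up to a factor $C\sqrt{\log n}$ in general. Suppose that $\delta\ge1/(4\sqrt n)$. If $k\ge D$, then $\delta\sqrt{nk}\ge n/8$, and Lemma 5.3 suffices. If $k<D$, then $n/\sqrt{n+D}\le2$, and $\kappa(Y)\ge1$ suffices. □

A set that is $\Lambda$-poised in a ball, either in the sense of [20, Definition 2.1] or in the minimum Frobenius norm sense of [6], has quadratic Lagrange polynomials bounded by $\Lambda$ on that ball. This is all that the next result uses.

**Corollary 5.5.** *If a sample set $Y$ is $\Lambda$-poised in a ball that contains it, then*

$$\Lambda\,\kappa(Y)\ge c\sqrt{\frac{nk}{n+D}}\ge c\sqrt{\frac{N-n-1}{2n}}.$$

*In particular, $\Lambda$ and $\kappa(Y)$ can both remain bounded as $n\to\infty$ only if $N=O(n)$.*

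*Proof.* Rescale to the unit ball. If a quadratic $\ell$ is bounded there by $\Lambda$, its values at $0$ and at $\pm u$, for unit vectors $u$, give $\|\nabla\ell(0)\|\le\Lambda$ and $\|\nabla^2\ell\|\le4\Lambda$. Hence $\ell$ is $5\Lambda$-Lipschitz on the ball. Applying this to the Lagrange polynomials shows that $Y$ is $1/(5\Lambda)$-separated. Now use Lemma 5.3 and $n+D\le2n^2$. □

We remark that the choice of norm in (1.1) matters. The least Frobenius norm model has the form $\sum_yf(y)\ell_y$ with fixed $\ell_y$. Suppose that its Hessian has spectral norm at most $K$ whenever $L=1$. Taking $f(y)=\pm\rho_y^2/8$, with the sign of $\xi^{\mathsf T}H_y\eta$, gives

$$\tfrac18\sum_y\rho_y^2|\xi^{\mathsf T}H_y\eta|\le K\|\xi\|\|\eta\|.$$

For $k\ge12n$, (5.2) then yields $K\ge\delta k/(16\pi n)$. On the sets of Corollary 4.4, with $\theta$ fixed and $k$ proportional to $n^2$, this lower bound has order $\sqrt n$, whereas $\kappa(Y)$ remains bounded.

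## 6. Conclusion.

The customary choice of $2n+1$ sample points has an exact meaning: it is the largest number for which a quadratic interpolant can always be found with no more curvature than the function. If a constant factor is allowed, any fixed fraction less than one of the full number of points can be used. The price is geometric, since the poisedness constant must then grow at least like $\sqrt n$.

Two questions remain. The first is whether the factor $\sqrt{\log n}$ can be removed from Theorem 5.4 when $D<n\log n$ and $\delta<1/(4\sqrt n)$. The second is whether Corollary 5.5 is sharp in terms of $\Lambda$, since our sets are optimal for their separation but have not been shown to be optimal for their poisedness. We also note that (1.1) is a semidefinite program and that our sample sets are prescribed in advance. We make no claim about the practical efficiency of an algorithm based on them.
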